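\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}

\title{Ambiguous Persuasion with Prior Ambiguity:\\ A Short Proof for Two States and Two Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cheng2025prior} proves that, with two states and two actions, a sender cannot gain from ambiguous communication when both players have Maxmin Expected Utility (MEU) preferences over a common set of priors and the receiver chooses a plan ex ante. This note gives a short, self-contained proof. It compares the receiver's plan only with plans that ignore the message with some probability, and it needs neither the minimax theorem nor a separation argument.
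\end{abstract}

\section{Introduction}

In ambiguous persuasion, the sender commits to a set of experiments in place of the single experiment of \citet{kamenica2011bayesian}. For a receiver who plans before seeing the message, \citet{cheng2025exante} shows that this option is worthless when both players have Maxmin Expected Utility (MEU) preferences and the prior is unique. By the minimax theorem, the receiver's plan is optimal against some member of the set, and the sender does at least as well by using that member alone. \citet{cheng2026persuasion} study smooth ambiguity preferences. In their single-prior model the sender can gain, although never when the receiver has two actions.\footnote{Section 8.4 of that paper discusses extensions of their model to pre-existing ambiguity about the state.}

\citet{cheng2025prior} extends the MEU no-gain result to a set of priors when there are two states and two actions. That proof applies the minimax theorem to the convex hull of the joint distributions of states and recommendations. It then decomposes a saddle-point distribution into extreme points of an exposed face, and assembles an obedient experiment from the pieces by a calculation with normalized payoffs.

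This note replaces those steps with a dichotomy. Fix a set of experiments and a best response to it, and turn each member into a recommendation rule using that response. If some member gives the receiver the same payoff in both states, its recommendations are obeyed. If none does, one prior is the worst case throughout the set, and the recommendations of \emph{every} member are obeyed. In the first case it is enough that the receiver could have ignored the message. In the second it is enough that the receiver could have ignored it with a small probability.

Three ingredients come from earlier work. The plan of replacing the set by one member follows \citet{cheng2025exante,cheng2025prior}, and uses the standard passage from messages to recommendations. An experiment that equalizes the receiver's payoff across states already appears in the proof of \citet{cheng2025prior}, where it is built from the saddle point. Finally, Lemma \ref{lem:obedience} adapts to MEU the familiar fact that a Bayesian with two actions obeys whenever obedience is at least as good as both constant actions. No earlier result is used without proof.

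\section{The Persuasion Game}

The model is that of \citet{cheng2025prior}. The sets $\Omega$ of states and $A$ of actions are finite, and $u_s(a,\omega)$ and $u_r(a,\omega)$ are the payoffs of the sender and the receiver. Their common set of priors $P\subseteq\Delta(\Omega)$ is nonempty, closed and convex. The sender picks a finite message set $M$ and an \emph{ambiguous experiment} $\Sigma$, that is, a nonempty, closed and convex set of \emph{statistical experiments} $\sigma:\Omega\to\Delta(M)$. The receiver then picks a strategy $\tau:M\to\Delta(A)$. For $i\in\{s,r\}$, define
\begin{equation*}
u_i(\sigma,\tau)=\min_{p\in P}\sum_{\omega,m,a}p(\omega)\sigma(m|\omega)\tau(a|m)u_i(a,\omega),
\qquad
U_i(\Sigma,\tau)=\min_{\sigma\in\Sigma}u_i(\sigma,\tau).
\end{equation*}
Let $BR(\sigma)$ and $BR(\Sigma)$ be the sets of maximizers of $u_r(\sigma,\cdot)$ and $U_r(\Sigma,\cdot)$. Ambiguous communication \emph{benefits} the sender if
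\begin{equation*}
\sup_{\Sigma,\ \tau\in BR(\Sigma)}U_s(\Sigma,\tau)>\sup_{\sigma,\ \tau\in BR(\sigma)}u_s(\sigma,\tau).
\end{equation*}
When $M=A$, write $\tau^*$ for the strategy that always takes the recommended action. An experiment $\sigma^*:\Omega\to\Delta(A)$ is \emph{obedient} if $\tau^*\in BR(\sigma^*)$.

\section{A Sufficient Condition for Obedience}

The \emph{payoff vector} of a pair $(\sigma,\tau)$ is the vector $x\in\R^\Omega$ of the receiver's expected payoffs in each state:
\begin{equation*}
x(\omega)=\sum_{m,a}\sigma(m|\omega)\tau(a|m)u_r(a,\omega).
\end{equation*}
Call $p\in P$ \emph{worst for} $x$ if it minimizes $\langle p,x\rangle$ over $P$. Identify a lottery $q\in\Delta(A)$ with the strategy that plays $q$ after every message. Its payoff vector, denoted by $z^q$, is the same under all experiments.

\begin{lemma}\label{lem:obedience}
Suppose $|A|=2$. Let $\sigma^*:\Omega\to\Delta(A)$, and let $x$ be the payoff vector of $(\sigma^*,\tau^*)$. If for each $q\in\Delta(A)$ some prior $p$ that is worst for $x$ satisfies $\langle p,z^q\rangle\le\langle p,x\rangle$, then $\sigma^*$ is obedient.
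\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:obedience}]
Write $A=\{a,b\}$ and take a strategy $\delta\ne\tau^*$. Set
\begin{equation*}
t=\delta(a|b)+\delta(b|a)>0,\qquad q(a)=\delta(a|b)/t,\qquad q(b)=\delta(b|a)/t.
\end{equation*}
Then $\delta=\tau^*+t(q-\tau^*)$, because the two sides agree at $(a|b)$ and $(b|a)$ and sum to one after each message. By linearity, $(\sigma^*,\delta)$ has payoff vector $x+t(z^q-x)$. For the prior $p$ given by the hypothesis,
\begin{equation*}
u_r(\sigma^*,\delta)\le\langle p,x\rangle+t\langle p,z^q-x\rangle\le\langle p,x\rangle=u_r(\sigma^*,\tau^*).\qedhere
\end{equation*}
\end{proof}

\section{No Gain with Two States and Two Actions}

The following is Theorem 1 of \citet{cheng2025prior}.

\begin{theorem}\label{thm:no_gain}
If $|\Omega|=|A|=2$, the sender does not benefit from ambiguous communication.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:no_gain}]
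Fix $\Sigma$ and $\tau\in BR(\Sigma)$. Let $x^\sigma$ be the payoff vector of $(\sigma,\tau)$, and let
\begin{equation*}
V=U_r(\Sigma,\tau)=\min_{\sigma\in\Sigma}\min_{p\in P}\langle p,x^\sigma\rangle.
\end{equation*}
Choose $\hat\sigma\in\Sigma$ so that $x^{\hat\sigma}$ is constant across states if this is possible, and arbitrarily otherwise. Write $x=x^{\hat\sigma}$ and define $\sigma^*(a|\omega)=\sum_m\hat\sigma(m|\omega)\tau(a|m)$. In each state, $(\sigma^*,\tau^*)$ and $(\hat\sigma,\tau)$ induce the same distribution of actions. Hence $(\sigma^*,\tau^*)$ has payoff vector $x$, and
\begin{equation*}
u_s(\sigma^*,\tau^*)=u_s(\hat\sigma,\tau)\ge U_s(\Sigma,\tau).
\end{equation*}
It remains to prove that $\sigma^*$ is obedient. Fix $q\in\Delta(A)$. Since $V\le\langle p,x\rangle$ for every $p\in P$, by Lemma \ref{lem:obedience} it is enough to find a prior $p$ that is worst for $x$ and satisfies $\langle p,z^q\rangle\le V$.

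\medskip
\noindent\emph{Case 1: $x$ is constant.} Every prior is worst for $x$, so take one that is worst for $z^q$. As $\tau$ is a best response, $\langle p,z^q\rangle=U_r(\Sigma,q)\le V$.

\medskip
\noindent\emph{Case 2: no $x^\sigma$ with $\sigma\in\Sigma$ is constant.} The continuous function $\sigma\mapsto x^\sigma(\omega_1)-x^\sigma(\omega_2)$ has no zero on the compact convex set $\Sigma$. After relabeling the two states if necessary, it is therefore bounded below by a positive number. Let $p\in P$ minimize $p(\omega_1)$. This prior is worst for every vector $y$ with $y(\omega_1)\ge y(\omega_2)$. These vectors include every $x^\sigma$ and, for a small enough $\varepsilon\in(0,1)$ independent of $\sigma$, every $(1-\varepsilon)x^\sigma+\varepsilon z^q$. As $\tau$ is a best response,
\begin{align*}
V\ge U_r\big(\Sigma,(1-\varepsilon)\tau+\varepsilon q\big)
&=\min_{\sigma\in\Sigma}\langle p,(1-\varepsilon)x^\sigma+\varepsilon z^q\rangle\\
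&=(1-\varepsilon)V+\varepsilon\langle p,z^q\rangle.
\end{align*}
Thus $\langle p,z^q\rangle\le V$.
\end{proof}

\paragraph{Remark} With two actions, the same proof covers any finite $\Omega$, provided that $P$ is a line segment $[p',p'']$. Replace $y(\omega_1)-y(\omega_2)$ by $\langle p''-p',y\rangle$, read ``constant'' as saying that this number is zero, and relabel the endpoints instead of the states. Every prior in $P$ is worst for $y$ when the number is zero, and $p'$ is worst for $y$ when it is nonnegative. The two cases use nothing else about the states.

\end{document}
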